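\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\gap{{\rm gap}}
\def\Gap{{\rm Gap}}
\def\R{\mathbb R}
\def\HH{\mathbb H}
\def\eps{\varepsilon}
\def\fa{\mathsf a}
\def\fm{\mathsf m}
\def\fe{\mathsf e}
\DeclareMathOperator{\tr}{tr}

\title[The cost of an eigenvector in a cluster]{Sharp asymptotic bounds for the cost of computing an eigenvector in a cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many matrix--vector products are needed to compute, to angle $\eps$, the lowest eigenvector of a real symmetric $n\times n$ matrix whose $k$ lowest eigenvalues may be clustered. Here $k\ge2$ is fixed, the other eigenvalues lie in a fixed interval away from the lowest one, and arithmetic is exact. The guaranteed separation $\gap$ of the two lowest eigenvalues tends to zero, while $n$ and $1/\eps$ are at most polynomial in $1/\gap$ and exceed every power of $\log(1/\gap)$. We prove that every adaptive randomized algorithm needs, in the worst case,
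\[
\frac{1-o(1)}{\rho}\min\Big\{\log\frac{n^{k/4}}{\eps\,\gap^{k/2}},\ \log\frac{n^{1/2}}{\eps\,\gap^{k-1}}\Big\}
\]
products, where $\rho$ is the Chebyshev rate of the interval. A block Rayleigh--Ritz method attains this when $\log n=o(\log(1/\gap))$. A bias-corrected Rayleigh--Ritz method attains it throughout the regime if the eigenvalues in the interval are known. Without that knowledge it is attained up to an additive term whose leading order is bounded independently of $k$. The best block size changes from $1$ to about $k$ as $\gap$ falls below $n^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}
A close neighboring eigenvalue makes an eigenvector hard to identify. The Davis--Kahan theorem \cite{DK} bounds the error of an approximate eigenvector by its residual divided by the distance $\gap$ to that neighbor, and so asks for residuals below $\gap$. Nakatsukasa \cite[Thm.~4.1]{Nak} showed that vectors produced by the Rayleigh--Ritz process (R-R) need much less. Up to a constant, his bound reads
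\begin{equation}\label{eq:nak}
\sin\angle(x_1,\widehat x_1)\lesssim\frac{\|r_1\|}{\Gap}\Big(1+\frac{\|R_2\|}{\gap}\Big)
\qquad\text{if}\quad \|R_2\|^2\le\tfrac12\,\gap\cdot\Gap .
\end{equation}
Here $r_1$ is the residual of $\widehat x_1$, and $R_2$ holds the residuals of the other Ritz vectors. The small $\gap$ is measured to the other Ritz values, and the big $\Gap$ to the spectrum of the matrix compressed to the complement of the trial subspace. Accuracy thus sets in once the residuals reach $\sqrt{\gap\cdot\Gap}$. Related estimates appear in \cite{HN,Kny,Ovt}.

Such bounds assess a subspace after it has been built. They do not say how much work the small gap forces on us. Must a method that wants one eigenvector also pay for all its neighbors? Is the square-root threshold a feature of R-R, or of the problem?

We answer these questions for all algorithms that access the matrix through products with vectors. Suppose that $\lambda_1\in[-1,0]$, that $\lambda_2-\lambda_1\ge\gap$, and that $\lambda_{k+1},\dots,\lambda_n\in[\Gap,1]$. Fix $k\ge2$ and $\Gap$, and let $\gap\to0$ in the regime of Section~\ref{sec:model}. We show that computing $x_1$ to angle $\eps$ takes, to leading order, at least
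\begin{equation}\label{eq:formula}
\frac1\rho\min\Big\{\log\frac{n^{k/4}}{\eps\,\gap^{k/2}},\ \log\frac{n^{1/2}}{\eps\,\gap^{k-1}}\Big\}
\quad\text{products},\qquad
\rho=\log\frac{1+\sqrt\Gap}{1-\sqrt\Gap}.
\end{equation}
This number also suffices if $\lambda_{k+1},\dots,\lambda_n$ are known. If they are not, it suffices up to an excess that does not grow with $k$, and that vanishes to leading order when $\log n=o(\log(1/\gap))$.

The result has three consequences. First, when $\log n=o(\log(1/\gap))$, the cost is that of reducing $k$ residuals to $\sqrt\gap$ and then one of them by a further factor $\eps$. The threshold in \eqref{eq:nak} therefore determines the complexity of the problem, leading constant included.

Second, the best block size changes at $\gap=n^{-1/2}$. For larger gaps, each additional eigenvalue in the cluster costs every algorithm what it costs single-vector Lanczos. For polynomially smaller gaps, every Krylov method with at most $k-2$ starting vectors is suboptimal, and single-vector Lanczos can lose a factor $2-1/k$.

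Third, the exponent $k/4$ is reached by going beyond R-R. The unwanted eigenvalues contaminate the projected matrices by a term of size $n$, but for a random start all but $\sqrt n$ of it is predictable and can be subtracted.

Upper bounds for Lanczos and block Lanczos that involve both kinds of gap go back to Saad \cite{Saad}. Logarithmic dependence on the small gaps was established for single-vector and small-block randomized methods in \cite{CEMMR,MMM}; see also \cite{small}. It is observed in \cite{CEMMR,MMM} that one starting vector tends to need the fewest products unless gaps are small. Lower bounds against adaptive algorithms are known for principal components and extreme eigenvalues \cite{BHSW,SAR}, low-rank approximation \cite{BN,Zhang}, and linear systems \cite{DEM}. They are expressed through a single gap, accuracy or condition parameter, and do not address the limit $\gap\to0$ with $k$ and $\Gap$ fixed.

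In that limit the usual argument, that the queried subspace stays far from $x_1$, cannot work. The subspace comes close to $x_1$ long before the algorithm can tell which of its vectors is the close one. Our lower bound begins with a version of the reduction to block Krylov methods of Chewi et al.\ \cite{Chewi}, refined to preserve the number of products. The new steps are a determinant inequality that limits the total amplification of the cluster, and a proof that adaptivity cannot resolve one eigenvector ahead of its neighbors.

\emph{Notation.} The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $x_j$. We call $\lambda_{k+1},\dots,\lambda_n$ the \emph{bulk}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the semidefinite order. Throughout,
\[
L=\log(1/\gap).
\]
The letters $C,c$ denote positive constants that depend only on the fixed parameters and may change from line to line. Inequalities are asserted for sufficiently large $L$. The abbreviation w.h.p.\ means with probability tending to one.

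\section{Setup}
\subsection{Matrices and algorithms}\label{sec:model}
Fix $k\ge2$ and $\Gap\in(0,1)$. Let $\mathcal A$ be the set of real symmetric $n\times n$ matrices with
\[
-1\le\lambda_1\le0,\qquad \lambda_2-\lambda_1\ge\gap,\qquad \lambda_{k+1},\dots,\lambda_n\in[\Gap,1].
\]
From here on, both gaps refer to exact eigenvalues. An algorithm knows $n,k,\gap,\Gap,\eps$. It forms $q$ products $Av$, choosing each $v\in\R^n$ from the earlier answers and its own randomness, and returns a unit vector $\widehat x$. It \emph{succeeds} if $\sin\angle(x_1,\widehat x)\le\eps$. Only products are counted, and arithmetic is exact.

We let $\gap\to0$, with $n$ and $\eps$ varying so that
\begin{equation}\label{eq:regime}
\frac{\log n}{L}\to\nu<\infty,\qquad \frac{\log(1/\eps)}L\to\eta<\infty,\qquad
\frac{\min\{\log n,\log(1/\eps)\}}{\log L}\to\infty .
\end{equation}
The last condition is automatic unless $\nu=0$ or $\eta=0$.

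\subsection{Krylov methods in polynomial form}\label{sec:krylov}
Let $\Omega\in\R^{n\times b}$ be standard Gaussian. For a polynomial $f=\sum_i t^if_i$ with coefficients in $\R^b$, put $[f]=\sum_iA^i\Omega f_i$. Then
\[
x_j^T[f]=g_j^Tf(\lambda_j),\qquad g_j:=\Omega^Tx_j,
\]
and the $g_j$ are independent standard Gaussian vectors.

A \emph{Krylov method with block size $b$} starts from the space $W_0=\R^b$ of constant polynomials. At step $s$ it picks $f^{(s)}\in W_{s-1}$, multiplies $[f^{(s)}]$ by $A$, and sets $W_s=W_{s-1}+\R\,tf^{(s)}$. It returns $\widehat x=[f]$ for some $f\in W_q$. Its choices may depend on its own randomness and on all inner products $[f]^T[f']$ with $f,f'$ in the current space. This covers block Lanczos and unpreconditioned LOBPCG, with or without restarts and locking.

The map
\[
t(z)=\frac{1+\Gap}2-\frac{1-\Gap}4\,(z+z^{-1})
\]
takes the unit circle onto $[\Gap,1]$, and $t(e^\rho)=0$. The Chebyshev polynomials of this interval are defined by $T_i(t(z))=(z^i+z^{-i})/2$. Let $\mu$ be the image under $t$ of the uniform probability measure on the circle. For polynomials we write $\|f\|^2=\mu(|f|^2)$ and $\|f\|_\infty=\max_{[\Gap,1]}|f|$. Expanding in the $T_i$ gives $\|f\|_\infty^2\le(2\deg f+1)\|f\|^2$.

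\subsection{The main result}
Put
\begin{equation}\label{eq:ell}
\kappa=\min\Big\{1,\frac12+\frac\nu4\Big\},\qquad
\ell=\eta+(k-1)\kappa+\max\Big\{\kappa,\frac\nu2\Big\}.
\end{equation}
Equivalently $\ell=\eta+\min\{k/2+k\nu/4,\ k-1+\nu/2\}$, so \eqref{eq:formula} equals $(\ell+o(1))L/\rho$.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $\Gap\in(0,1)$, and assume \eqref{eq:regime}.
\begin{enumerate}
\item[(i)] Fix $\ell'<\ell$. For algorithms with at most $\ell'L/\rho$ products, the worst-case success probability over $\mathcal A$ tends to zero. This holds even if they are given the bulk eigenvalues.
\item[(ii)] If the bulk eigenvalues are given, then $(\ell+o(1))L/\rho$ products suffice to succeed w.h.p., uniformly on $\mathcal A$.
\item[(iii)] If they are not given, then $(\ell+\ell_++o(1))L/\rho$ products suffice, where $\ell_+=\min\{k\nu/4,\ 2+2\eta\}$ for $\nu<2$ and $\ell_+=1/2$ for $\nu\ge2$.
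\item[(iv)] For Krylov methods with block size $b\le k$, statement {\rm(i)} also holds with $\ell$ replaced by
\[
\ell_b=k-b+(b-1)\kappa+\max\{\kappa,\ \eta+\nu/2\}.
\]
\end{enumerate}
\end{theorem}

Sections~\ref{sec:rr} and \ref{sec:corr} prove (ii) and (iii). Section~\ref{sec:lower} proves (i) and (iv).

\begin{remark}[Block size]
Each eigenvalue of the cluster costs $\kappa L/\rho$ products, and $\kappa<1$ exactly when $\nu<2$. In that range $\ell_b-\ell\ge(k-b-1)(1-\kappa)$, and $\ell_b-\ell=(k-b)(1-\kappa)$ if $\eta=0$. So block sizes $b\le k-2$ are suboptimal whenever $\ell$ is attainable, that is, when the bulk is known or $\nu=0$. For an unknown bulk and $0<\nu<2$, the theorem gives this conclusion only when $(k-b-1)(1-\kappa)>\ell_+$; the statement in the introduction is to be read with this restriction. For $\nu=\eta=0$ we have $\ell_1/\ell=2-1/k$.
\end{remark}

\begin{remark}[What remains open]
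For an unknown bulk and $\nu>0$, we locate the leading constant only within $[\ell,\ell+\ell_+]$. We do not treat growing $k$, preconditioning, or rounding errors.
\end{remark}

\section{The cost of Rayleigh--Ritz}\label{sec:rr}
We allow the two quadratic forms of R-R to be modified, since Section~\ref{sec:corr} needs this. Let $\fa$ and $\fm$ be quadratic forms that can be evaluated from $f$, $|[f]|^2$ and $[f]^TA[f]$. The \emph{Ritz polynomial} of a space of polynomials minimizes $\fa(f)$ subject to $\fm(f)=1$.

Write $\alpha_j(f)=x_j^T[f]$ and $\gamma_j=\lambda_j-\lambda_1$. Define $\fm_0$, $E$ and $\fe$ by
\[
\fm(f)=\sum_{j\le k}\alpha_j(f)^2+\fm_0(f),\qquad
E(f)=\fa(f)-\lambda_1\fm(f)=\sum_{j\le k}\gamma_j\alpha_j(f)^2+\fe(f).
\]
We say that the forms have \emph{level} $h$ if
\begin{gather}
0\le\fm_0(f)\le\frac{\fe(f)}\gap,\qquad \sum_{j>k}\alpha_j(f)^2\le\frac{\fe(f)}\gap,\label{eq:lev1}\\
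\fe(pf)\le C\|p\|_\infty^2\,\fe(f),\qquad \fe(u)\le Ch|u|^2\label{eq:lev2}
\end{gather}
for all $f$, all scalar polynomials $p$ and all constants $u\in\R^b$, within the degrees that occur. For $b\le k$, the ordinary forms $\fa(f)=[f]^TA[f]$ and $\fm(f)=|[f]|^2$ have level $n$ w.h.p., because $\Gap\le\gamma_j\le2$ for $j>k$ and $\|\Omega\|_F^2\le2kn$.

\begin{theorem}\label{thm:rr}
Suppose that the forms have level $h\ge1$ w.h.p., with $\log h=O(L)$. There are Krylov methods that succeed w.h.p., uniformly on $\mathcal A$, with
\begin{align}
\rho q&=\tfrac12\log(h/\gap)+(k-1)L+\log(1/\eps)+o(L)&&\text{and }b=1,\label{eq:single}\\
\rho q&=\tfrac k2\log(h/\gap)+\log(1/\eps)+o(L)&&\text{and }b=k.\label{eq:block}
\end{align}
The second uses only degrees up to $\rho^{-1}(\frac12\log(h/\gap)+\log(1/\eps))+o(L)$.
\end{theorem}

\begin{proof}
We use two consequences of \eqref{eq:lev1}. If a space contains $f'$, its Ritz polynomial $f$ has $E(f)\le E(f')/\alpha_1(f')^2$. If $\fm(f)=1$ and $E(f)\le\delta^2\gap$ with $\delta<1$, then $\alpha_1(f)^2\ge1-\delta^2$ and $\sum_{j\ge2}\alpha_j(f)^2\le\delta^2$, so $\sin\angle(x_1,[f])\le\delta$. It therefore suffices to reach $E(f)\le\eps^2\gap$.

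Let $p_d=T_d/T_d(\lambda_1)$. Since $\lambda_1\le0$, we have $\|p_d\|_\infty\le2e^{-d\rho}$.

For $b=1$, take the Ritz polynomial among all polynomials of degree below $d+k$. The polynomial $f'=p_d\prod_{j=2}^k(\lambda_j-t)/\gamma_j$ satisfies
\[
E(f')=\fe(f')\le Ch\,\gap^{-2(k-1)}e^{-2d\rho},
\]
and $|\alpha_1(f')|=|g_1|\ge1/L$ w.h.p. This gives \eqref{eq:single}, by the classical argument \cite{Saad}.

For $b=k$, let $d'=\lceil\sqrt L\,\rceil$, and let $d$ be the least integer with
\[
L^3he^{-2d\rho}\le\gap\,e^{-2d'\rho}.
\]
Let $Q$ be the space of all polynomials of degree at most $d$. We compute its Ritz polynomial $f$, using $k(d+1)$ products. Then we repeatedly replace $f$ by the Ritz polynomial of
\[
Q+\operatorname{span}\{f,tf,\dots,t^{d'+k}f\}.
\]
Each such cycle takes $d'+k+1$ products.

Let $J=\{j\le k:\gamma_j\le L^{-2}\}$. Since $d=O(L)$, we have $\frac12\le p_d(\lambda_j)\le1$ for $j\in J$. The matrix $G=[g_1,\dots,g_k]^T$ has $\|G^{-1}\|\le L$ w.h.p. Hence, for $j\in J$, the polynomials $y_j=p_d\,G^{-1}e_j/p_d(\lambda_j)\in Q$ satisfy
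\[
\alpha_i(y_j)=\delta_{ij}\quad(i\le k),\qquad \fe(y_j)\le\gap\,e^{-2d'\rho}.
\]
Comparison with $y_1$ shows that the first Ritz polynomial has $E(f)\le\gap/4$.

Now consider a cycle that starts with $E(f)\le\gap/4$. Put
\[
\pi=p_{d'}\prod_{j\le k,\ j\notin J}\frac{\lambda_j-t}{\gamma_j},\qquad
f'=\pi f-\sum_{j\in J\setminus\{1\}}\pi(\lambda_j)\alpha_j(f)\,y_j .
\]
Then $f'$ lies in the new trial space, $\alpha_1(f')=\alpha_1(f)$, and $\alpha_j(f')=0$ for $2\le j\le k$. Moreover $\|\pi\|_\infty\le L^Ce^{-d'\rho}$. For $j\in J\setminus\{1\}$ we have $|\pi(\lambda_j)|\le1$ and $\alpha_j(f)^2\le E(f)/\gap$. As $\sqrt\fe$ is a seminorm,
\[
E(f')=\fe(f')\le L^Ce^{-2d'\rho}E(f).
\]
Thus $\lceil\log(1/\eps)/(d'\rho-C\log L)\rceil$ cycles suffice. They add $\rho^{-1}\log(1/\eps)+o(L)$ to the number of products and to the degree.
\end{proof}

\begin{remark}[Graded accuracy]
The block phase approximates the cluster only to accuracy about $\sqrt\gap$, the threshold in \eqref{eq:nak}. After that a single vector is improved, and $Q$ removes its error inside the cluster at no further cost, much as a coarse space does in a two-grid method.
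\end{remark}

\section{Improved cost by bias correction}\label{sec:corr}
The bulk contributes $\sum_{j>k}(g_j^Tf(\lambda_j))^2$ to $|[f]|^2$. The mean of this sum is $\sum_{j>k}|f(\lambda_j)|^2$, and we now subtract it. Let $b\le k$ and $D=O(L)$. Suppose that we have a linear functional $\tau$ on polynomials with
\begin{equation}\label{eq:tau}
\Big|\tau(T_i)-\sum_{j>k}T_i(\lambda_j)\Big|\le L^C\sqrt n\qquad(0\le i\le2D+1).
\end{equation}
Define
\begin{equation}\label{eq:corr}
\begin{aligned}
\fm(f)&=|[f]|^2-\tau(|f|^2)+h\,\mu(|f|^2),\\
\fa(f)&=[f]^TA[f]-\tau(t|f|^2)+h\,\mu(t|f|^2).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:corr}
Let $h=L^{C_1}\max\{\sqrt n,\ n\,\gap\}$ with $C_1$ a sufficiently large constant. Then w.h.p.\ the forms \eqref{eq:corr} have level $h$ for degrees up to $D$.
\end{lemma}

\begin{proof}
The entries of $\sum_{j>k}T_i(\lambda_j)(g_jg_j^T-I)$ have mean zero and variance at most $2n$. By Chebyshev's inequality and \eqref{eq:tau}, w.h.p.
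\[
\Big\|\sum_{j>k}T_i(\lambda_j)g_jg_j^T-\tau(T_i)I\Big\|_F\le L^C\sqrt n\qquad(i\le2D+1).
\]
The Chebyshev coefficients of $ff^T$ and $tff^T$ have Frobenius norm at most $2\|f\|^2$. Hence $\fm_0(f)$ and $\fe(f)$ differ from $h\|f\|^2$ and $h\mu((t-\lambda_1)|f|^2)$, respectively, by at most $L^C\sqrt n\|f\|^2$. For large $C_1$, both therefore lie between $ch\|f\|^2$ and $Ch\|f\|^2$. This gives \eqref{eq:lev2} and the first part of \eqref{eq:lev1}. The second part follows from
\[
\sum_{j>k}\alpha_j(f)^2\le\|\Omega\|_F^2\|f\|_\infty^2\le CLn\|f\|^2 .\qedhere
\]
\end{proof}

If the bulk is unknown, one extra Lanczos run supplies $\tau$. This is stochastic trace estimation \cite{Hut}, except that the exponentially large contribution of the cluster must be removed.

\begin{lemma}\label{lem:calib}
If $cL\le D\le CL$, then $D_0=2D+1$ products suffice to find a functional that satisfies \eqref{eq:tau} w.h.p.
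\end{lemma}

\begin{proof}
Let $\omega$ be a new Gaussian vector. With $D_0$ products we obtain the moments of $\sum_j(x_j^T\omega)^2\delta_{\lambda_j}$ up to degree $2D_0$. W.h.p.\ this measure is a sum of two nonnegative parts. The first has at most $k$ atoms in $[-1,1]$ and mass at most $L$. The second, coming from $j>k$, lives on $[\Gap,1]$ and has mass at most $2n$. Choose any pair of measures with these properties whose sum has the observed moments, and let $\tau$ be its second part.

The sum $\sum_{j>k}((x_j^T\omega)^2-1)T_i(\lambda_j)$ has variance at most $2n$. So it is enough to bound
\[
u_i=\tau(T_i)-\sum_{j>k}(x_j^T\omega)^2T_i(\lambda_j)
\]
by $L^C\sqrt n$ for $i\le D_0$. For $i\le2D_0$ we have $|u_i|\le4n$. Also $u_i$ is the integral of $T_i$ against the difference of the first parts, which has at most $2k$ atoms and total variation at most $2L$.

Let $z_*=n^{1/(2D_0)}$, which is bounded. By the formula for $T_i$,
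\[
u_i=v_i+w_i,\qquad v_i=\sum_lc_lz_l^i,\qquad |w_i|\le2Lz_*^i,
\]
with at most $2k$ distinct real numbers $z_l>z_*$. In particular $|v_i|\le CLn$ for $i\le2D_0$.

Let $i\le D_0$ and $r=2D_0-i$. Interpolate $x^r$ at the nodes $1/z_l\in(0,1/z_*)$ by a polynomial $\sum_{m<2k}a_mx^m$. Newton's formula gives $|a_m|\le Cr^{2k}z_*^{2k-r}\le L^Cn^{-1/2}$. Since $v_i=\sum_ma_mv_{2D_0-m}$, we obtain $|v_i|\le L^C\sqrt n$. Finally $|w_i|\le2L\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
If the bulk is given, take $\tau(p)=\sum_{j>k}p(\lambda_j)$ and apply Lemma~\ref{lem:corr}. For $\nu<2$ we have $\log h=(\nu/2+o(1))L$, and \eqref{eq:block} gives the constant $\eta+k\kappa=\ell$. For $\nu\ge2$ we have $\log h=(\nu-1+o(1))L$, and \eqref{eq:single} gives $\eta+k-1+\nu/2=\ell$.

If the bulk is not given, ordinary R-R has $h=n$. Then \eqref{eq:single} gives $\ell+\frac12$ for $\nu\ge2$, and \eqref{eq:block} gives $\ell+k\nu/4$ for $\nu<2$. Alternatively, for $\nu<2$ we may use Lemma~\ref{lem:calib} with $\rho D=(\kappa+\eta+o(1))L$. This adds $2\kappa+2\eta\le2+2\eta$ to $\ell$.
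\end{proof}

\section{Lower bounds for all algorithms}\label{sec:lower}
We exhibit a random matrix in $\mathcal A$, with a deterministic bulk, on which the success probability tends to zero. We may take $q=\lfloor\ell'L/\rho\rfloor$ with $\ell'>0$, so $q=O(L)$.

\subsection{Reduction to a Gaussian model}
Let $\mathcal U$ be the set of symmetric $k\times k$ matrices whose $j$th smallest eigenvalue lies in $[2j-1,2j]$ for every $j$. Draw $B$ uniformly from $\mathcal U$, and put
\[
Z=e^\rho I+c_0\,\gap\,B,\qquad c_0=1/|t'(e^\rho)|.
\]
Let $\zeta_1>\dots>\zeta_k$ be the eigenvalues of $Z$, with unit eigenvectors $v_1,\dots,v_k$. Note that $\zeta_j^s=(1+o(1))e^{s\rho}$ for $s\le q$.

Let $m=2q+1$ and $n_0=\lfloor(n-k)/m\rfloor$, and let $t_1,\dots,t_m$ be the zeros of $T_m$. Define
\[
\Lambda=\operatorname{diag}(t(Z),\ t_1I_{n_0},\dots,t_mI_{n_0},\ I_{n-k-mn_0}),\qquad A=O\Lambda O^T,
\]
with $O$ an independent Haar orthogonal matrix. Since $t$ decreases and $|t'|$ increases on $(1,\infty)$, we have $A\in\mathcal A$, with $\lambda_j=t(\zeta_j)$ for $j\le k$.

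\begin{lemma}\label{lem:sim}
For every algorithm with $q$ products on $A$, there is a Krylov method on $\Lambda$ with $q$ products and block size $q+1$ whose error has the same distribution.
\end{lemma}

\begin{proof}
We generate $O$ as the algorithm runs. At each moment $O^T$ has been specified on the span $\mathcal K$ of the queries and answers so far. Conditionally, it is a Haar isometry from $\mathcal K^\perp$ onto $(O^T\mathcal K)^\perp$.

If the $s$th query has a component orthogonal to $\mathcal K$, the image of its direction must be uniform on the unit sphere of $(O^T\mathcal K)^\perp$. We take the normalized projection of the $s$th column of $\Omega$, which has not been used before, and enlarge $\mathcal K$. Next we multiply the image of the query by $\Lambda$. If the result has a component orthogonal to $O^T\mathcal K$, the preimage of its direction must be uniform on the unit sphere of $\mathcal K^\perp$, and we draw it with private randomness. Both steps preserve the conditional Haar property. The output is treated as one more query, without a product.

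By induction, after $s$ products every vector of $O^T\mathcal K$ is $[f]$ for some $f\in W_s$. All coefficients used are determined by inner products of such vectors and by private randomness.
\end{proof}

It remains to study Krylov methods on $\Lambda$ with $b=O(L)$. Let $G\in\R^{k\times b}$ be the first $k$ rows of $\Omega$, and let $\xi f=\sum_it(Z)^iGf_i$ be the first $k$ entries of $[f]$. We disclose the last $n-k-mn_0$ rows of $\Omega$ to the method and count them as private randomness. Apart from their known contribution,
\[
|[f]|^2=|\xi f|^2+\sum_{l=1}^mf(t_l)^TC_lf(t_l),
\]
where the $C_l$ are independent $b\times b$ Wishart matrices with $n_0$ degrees of freedom.

The rule $m^{-1}\sum_lp(t_l)=\mu(p)$ is exact for $\deg p\le4q$, and w.h.p.\ $C_l\succeq(n_0/2)I$ for every $l$. Up to an event of probability $o(1)$, success of the output $[f]$ therefore implies
\begin{equation}\label{eq:success}
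\|f\|\le2\eps/\sqrt n,\qquad \min_\pm|\xi f\pm v_1|\le2\eps .
\end{equation}

We now replace $C_l$ by $n_0I+\sqrt{n_0}\,\Gamma_l$, where $\Gamma_l$ is symmetric Gaussian with variance $1$ off the diagonal and $2$ on it. This is the Gaussian approximation of Wishart matrices \cite{BDER,JL}, and its total variation error is $O((b^3/n_0)^{1/2})$. To see the rate, note that the gradients of the two log-densities differ by
\[
\tfrac12C_l^{-1}\big(n_0^{-1}(C_l-n_0I)^2-(b+1)I\big),
\]
whose mean squared Frobenius norm under the Wishart law is $O(b^3/n_0^2)$. The Gaussian logarithmic Sobolev inequality and Pinsker's inequality give the claim. The total error over all $l$ is $O(L^3/\sqrt n)=o(1)$.

Let $\mathcal M$ be the Euclidean space of symmetric $b\times b$ matrix polynomials $\Psi$ of degree at most $2q$, with $\|\Psi\|^2=\mu(\|\Psi\|_F^2)$. Let $\mathcal M_s=\operatorname{span}\{ff^T:f\in W_s\}$. Once known terms are subtracted, the data at time $s$ are the restriction to $\mathcal M_s$ of the linear functional
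\begin{equation}\label{eq:model}
Y=\Sigma+\sigma\mathcal N,\qquad \Sigma(\Psi)=\sum_{j\le k}g_j^T\Psi(\lambda_j)g_j,\qquad \sigma^2=2mn_0\ge n .
\end{equation}
Here $\mathcal N$ is a standard Gaussian functional on $\mathcal M$, independent of $(B,G)$, and $\Sigma(ff^T)=|\xi f|^2$. We fix the private randomness. Our task is to show that \eqref{eq:success} has probability $o(1)$ in the model \eqref{eq:model}.

\subsection{How much $s$ products can amplify}
Identify a polynomial $f$ with $f(t(z))$, so that $\|f\|$ is its $L^2$ norm on the unit circle. Let $\HH$ be the Hilbert space of series $\phi=\sum_{i\ge0}\phi_iz^{-i}$ with $\phi_i\in\R^b$ and $\sum|\phi_i|^2<\infty$.

We construct matrix polynomials $\Theta_s(z)$ with $W_s\subset\Theta_s\HH$, starting from $\Theta_0=I$. If $f^{(s)}=\Theta_{s-1}\phi$, choose a unit vector $u_s$ with $\phi_0\in\R u_s$, and multiply by a Blaschke--Potapov factor:
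\[
\Theta_s=\Theta_{s-1}\big(I+(z-1)u_su_s^T\big).
\]
Then $\Theta_s\HH=\Theta_{s-1}(\HH\oplus\R zu_s)$, and this space contains $tf^{(s)}$. The matrix $\Theta_s$ is determined by the data and is unitary on the circle. Moreover
\begin{equation}\label{eq:theta}
\det\Theta_s=z^s,\qquad \Theta_{s-1}\HH\subset\Theta_s\HH\subset z\Theta_{s-1}\HH .
\end{equation}

Extend $\xi$ to these spaces by $\xi(\sum F_iz^i)=\sum Z^iGF_i$. Let $H_s=\xi\Theta_s\in\R^{k\times b}$, taken column by column. Thus
\begin{equation}\label{eq:H}
H_0=G,\qquad H_s=H_{s-1}+(Z-I)H_{s-1}u_su_s^T .
\end{equation}
Define $\Xi_s:\HH\to\R^k$ and the \emph{amplification matrix} $P_s$ by
\[
\Xi_s\phi=\xi(\Theta_s\phi)=\sum_{i\ge0}Z^{-i}H_s\phi_i,\qquad
P_s=\Xi_s\Xi_s^*=\sum_{i\ge0}Z^{-i}H_sH_s^TZ^{-i}.
\]
The number $y^TP_sy$ is the maximum of $(y^T\xi F)^2$ over the unit ball of $\Theta_s\HH$. So \eqref{eq:theta} gives
\begin{equation}\label{eq:mono}
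P_{s-1}\preceq P_s\preceq ZP_{s-1}Z .
\end{equation}

\begin{lemma}\label{lem:det}
Let $\zeta>1$, $\beta(z)=(z-\zeta)/(\zeta z-1)$ and $Q_s=\beta(Z)P_s\beta(Z)$. Then $P_s-Q_s$ has rank at most $b$, and
\begin{equation}\label{eq:det}
\frac{\zeta^{-2s}}{\det(I+P_0)}\le\frac{\det(I+Q_s)}{\det(I+P_s)}
\le\prod_{j=1}^k\Big(v_j^T(I+P_s)^{-1}v_j+\beta(\zeta_j)^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $e:\HH\to\R^b$ be evaluation at $\zeta$, so $ee^*=(1-\zeta^{-2})^{-1}I$. Multiplication by $\beta$ is an isometry from $\HH$ onto $\ker e$, and $\Xi_s(\beta\phi)=\beta(Z)\Xi_s\phi$. Hence $Q_s=\Xi_s\Pi\Xi_s^*$, where $\Pi$ is the orthogonal projector onto $\ker e$. This proves the rank statement.

Taking the two Schur complements of
\[
\begin{bmatrix}ee^*&e\Xi_s^*\\ \Xi_se^*&I+P_s\end{bmatrix}
\]
gives
\[
\det(I+P_s)\det\big(e(I+\Xi_s^*\Xi_s)^{-1}e^*\big)=\det(ee^*)\det(I+Q_s).
\]
Let $K_s=\Theta_s(\zeta)\,e(I+\Xi_s^*\Xi_s)^{-1}e^*\,\Theta_s(\zeta)^T$. Then
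\[
y^TK_sy=\max\{(y^TF(\zeta))^2:\ F\in\Theta_s\HH,\ \|F\|^2+|\xi F|^2\le1\},
\]
which is nondecreasing in $s$. Therefore
\[
\det K_s=\zeta^{2s}\det(ee^*)\frac{\det(I+Q_s)}{\det(I+P_s)}
\]
is at least $\det K_0$. The left inequality follows.

For the right inequality, write $S=(I+P_s)^{-1}$ in the basis $v_1,\dots,v_k$. Expansion in principal minors and Jacobi's identity give
\[
\det S\,\det(I+Q_s)\le\det S\,\det\big(I+\beta(Z)S^{-1}\beta(Z)\big)=\sum_J\det S_{J^c}\prod_{j\in J}\beta(\zeta_j)^2 .
\]
Now apply Hadamard's inequality to each $\det S_{J^c}$.
\end{proof}

\subsection{What the data cannot reveal}
Fix $\delta\in(0,\frac14)$ and define two thresholds,
\begin{equation}\label{eq:thr}
\theta=\gap^\delta\min\{\gap^{-2},\ \sqrt n/\gap\},\qquad \theta_0=\gap^\delta\,\theta .
\end{equation}
Thus $\log\theta_0=(2\kappa-2\delta+o(1))L$. We show that the data say almost nothing about $B$ in directions whose amplification is below $\theta$.

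Fix $s\le q$. Each space $\mathcal M_r$ is determined by earlier data. In an orthonormal basis adapted to these spaces, the coordinates of $\mathcal N$ are therefore independent standard normal variables. So the likelihood of the data is proportional to $\exp(-\|Y-\Sigma\|_s^2/2\sigma^2)$, where $\|\cdot\|_s$ is the norm of a functional on $\mathcal M_s$.

Given the data and $B$, the map $G\mapsto H_s$ is linear, with determinant $(\det Z)^s$ by \eqref{eq:H}. Conditionally on the data and on $H_s=H$, the matrix $B$ thus has density
\begin{equation}\label{eq:post}
p(B)\propto\mathbf 1_{\mathcal U}(B)\,(\det Z)^{-s}\exp\Big(-\frac{\|G\|_F^2}2-\frac{\|Y-\Sigma\|_s^2}{2\sigma^2}\Big).
\end{equation}
Under this conditioning we regard $G,\Sigma,\Xi=\Xi_s,P=P_s$ and
\[
V=(I+P/\theta)^{-1/2}
\]
as functions of $B$. Call $B$ \emph{regular} if $\|G\|_F\le L$, $\|Y-\Sigma\|_s\le\sigma L^2$, and $\mathcal U$ contains the spectral-norm ball of radius $1/L$ about $B$. Since $\dim\mathcal M=O(L^3)$, w.h.p.\ the true $B$ is regular at all times.

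\begin{lemma}\label{lem:flat}
Let $B$ be regular, and let $B'=B+VXV\in\mathcal U$ with $X$ symmetric and $\|X\|\le1$. Marking the quantities at $B'$ by primes, we have $\|\Xi'-\Xi\|\le C\gap^{\delta/2}$, $p(B')\ge p(B)/2$, and
\begin{equation}\label{eq:comp}
\tfrac12(I+P/\vartheta)\preceq I+P'/\vartheta\preceq2(I+P/\vartheta)\qquad(\vartheta\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=Z'-Z=c_0\,\gap\,VXV$. We use the identity
\begin{equation}\label{eq:tele}
Z'^{-i}-Z^{-i}=-\sum_{l=1}^iZ'^{-l}\Delta Z^{-(i+1-l)} .
\end{equation}
It shows that $(\Xi'-\Xi)\phi=-\sum_{l\ge1}Z'^{-l}\Delta\,\Xi\phi^{(l)}$, where each $\phi^{(l)}$ is a shifted tail of $\phi$, so that $\|\phi^{(l)}\|\le\|\phi\|$. As $\|Z'^{-1}\|\le e^{-\rho}$ and $\|V\Xi\|\le\sqrt\theta$, we get
\[
\|\Xi'-\Xi\|\le C\,\gap\sqrt\theta\le C\gap^{\delta/2}.
\]
This implies \eqref{eq:comp}. The columns of $G$ are the images under $\Xi$ of the columns of $\Theta_s^{-1}$, which are unit vectors of $\HH$. Hence $\|G'-G\|_F\le C\sqrt b\,\gap^{\delta/2}$.

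Every $\Psi\in\mathcal M_s$ has the form $\Theta_s(\sum_{i\ge0}\Phi_iz^{-i})\Theta_s^T$ with $\sum\|\Phi_i\|_F^2=\|\Psi\|^2$, and then
\[
\Sigma(\Psi)=\sum_{i\ge0}\tr(\Phi_iH^TZ^{-i}H).
\]
By \eqref{eq:tele}, Cauchy--Schwarz and \eqref{eq:comp},
\[
\|H^T(Z'^{-i}-Z^{-i})H\|_F\le c_0\,\gap\,\big(\tr(VP'V)\tr(VPV)\big)^{1/2}\le C\,\gap\,\theta\le C\gap^\delta\sqrt n .
\]
The left side is also at most $2e^{-i\rho}\|H\|_F^2\le e^{CL-i\rho}$, so only $O(L)$ indices $i$ matter. Consequently $\|\Sigma'-\Sigma\|_s\le C\sqrt L\,\gap^\delta\sigma$. By regularity, each term in the exponent of \eqref{eq:post} changes by $o(1)$. So does $s\log\det Z$.
\end{proof}

From now on, $\Pr_X$ refers to the uniform distribution on the symmetric matrices $X$ with $\|X\|\le1$.

\begin{lemma}\label{lem:thin}
Let $\mathcal T$ be a measurable set of regular matrices, depending on the data and on $H$. Suppose that $\Pr_X\{B+VXV\in\mathcal T\}\le\alpha$ for every $B\in\mathcal T$. Then $\int_{\mathcal T}p\le CL^{k(k+1)/2}\alpha$.
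\end{lemma}

\begin{proof}
Let $\mathcal E(B)=\{B+VXV:\|X\|\le1/L\}$. For regular $B$ this set lies in $\mathcal U$. By Lemma~\ref{lem:flat} and Fubini's theorem,
\[
\int_{\mathcal T}p(B)\,dB\le2\int p(B')\int_{\{B\in\mathcal T:\ B'\in\mathcal E(B)\}}\frac{dB}{\operatorname{vol}\mathcal E(B)}\,dB' .
\]
Fix $B'$ and one matrix $B_*$ in the inner domain, with $V_*=V(B_*)$. For any other $B$ in that domain, two applications of \eqref{eq:comp} give $\frac14V_*^2\preceq V^2\preceq4V_*^2$. Hence $\operatorname{vol}\mathcal E(B)\ge c\operatorname{vol}\mathcal E(B_*)$, and $B=B_*+V_*XV_*$ with $\|X\|\le5/L$. The hypothesis at $B_*$ bounds the inner integral by $CL^{k(k+1)/2}\alpha$.
\end{proof}

The first application is a converse to the term $\|r_1\|\|R_2\|/\gap$ in \eqref{eq:nak}. It holds for every way of extracting a vector from the data.

\begin{lemma}\label{lem:ident}
Outside an event of probability $o(1)$, \eqref{eq:success} implies that at time $q$
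\[
|Vv_1|\,|Vv_2|\le L^C\eps .
\]
\end{lemma}

\begin{proof}
The output $f=\Theta_q\phi$ is determined by the data. Let $\mathcal T$ consist of the regular $B$ that satisfy \eqref{eq:success} and have $|Vv_1||Vv_2|>L^a\eps$.

Suppose that $B$ and $B'=B+VXV$ both lie in $\mathcal T$. Lemma~\ref{lem:flat} gives $|\Xi'\phi-\Xi\phi|\le\eps$, so $v_1'$ is within $5\eps$ of $\pm v_1$. Since $v_1'$ is an eigenvector of $B'$ and $v_2\perp v_1$, we obtain
\[
|v_2^TVXVv_1|=|v_2^TB'v_1|\le C\eps .
\]
The left side is the modulus of a linear functional of $X$ of norm at least $|Vv_1||Vv_2|/\sqrt2$. Hence $\Pr_X\{B'\in\mathcal T\}\le CL^{-a}$. Apply Lemma~\ref{lem:thin} with $a$ large.
\end{proof}

\subsection{No eigenvector is resolved ahead of the others}
Lemma~\ref{lem:ident} alone would permit a method to amplify $v_1$ and ignore the rest of the cluster. We show that it cannot find this direction in time. Put
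\[
w_s(\vartheta)=\min_{j\le k}v_j^T(I+P_s/\vartheta)^{-1}v_j .
\]
This is nondecreasing in $\vartheta$, and \eqref{eq:mono} gives
\begin{equation}\label{eq:wstep}
w_s(\vartheta)\ge\zeta_1^{-2}w_{s-1}(\vartheta).
\end{equation}
We need a symmetric analogue of Heymann's lemma from control theory \cite{Hey}. Let $\chi(B,y)=\det[y,By,\dots,B^{k-1}y]$.

\begin{lemma}\label{lem:hey}
Let $B\in\mathcal U$ have unit eigenvectors $v_j$. Let $0\preceq V\preceq I$, and let $y$ be a unit vector with $V^2\succeq\frac12yy^T$. Then
\[
\max_{\|X\|\le1}|\chi(B+VXV,y)|\ge c\,\min_j|Vv_j|^{C}.
\]
\end{lemma}

\begin{proof}
The {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR} states that continuous semialgebraic functions $F_1,F_2$ on a compact semialgebraic set satisfy $|F_1|\ge c|F_2|^C$ whenever $F_1=0$ implies $F_2=0$. So assume that $Vv_j\ne0$ for all $j$. We must show that the polynomial $X\mapsto\chi(B+VXV,y)$ is not identically zero.

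Let $\mathcal Y=\operatorname{range}V$ and $r=\dim\mathcal Y$, and let $\Pi$ project onto $\mathcal Y^\perp$. Then $y\in\mathcal Y$, and no eigenvector of $B$ lies in $\mathcal Y^\perp$. The matrix $F=VXV$ runs through all symmetric matrices with range in $\mathcal Y$.

If $\chi(B+F,y)=0$, then $(B+F)x=\lambda x$ for some unit vector $x\perp y$. Such an $x$ is not in $\mathcal Y^\perp$, so the pair $(\lambda,x)$ imposes $r$ independent linear conditions on $F$. The pair also satisfies $\Pi(B-\lambda)x=0$.

For every $\lambda$ the map $\Pi(B-\lambda)$ is onto $\mathcal Y^\perp$, so its kernel has dimension $r$. Unless $\lambda$ is one of the finitely many eigenvalues of the compression of $B$ to $\mathcal Y^\perp$, this kernel projects bijectively onto $\mathcal Y$, and $x\perp y$ is a further nontrivial condition. The possible pairs $(\lambda,x)$ therefore form a semialgebraic set of dimension at most $r-1$. It follows that the matrices $F$ with $\chi(B+F,y)=0$ have positive codimension.
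\end{proof}

\begin{lemma}\label{lem:generic}
For every constant $a$ there is a constant $a'$ such that, w.h.p., for all $s\le q$,
\[
\lambda_{\min}(P_s)\le\theta_0\ \text{ and }\ w_s(\theta)\ge L^{-a}\quad\Longrightarrow\quad w_s(\theta_0)\ge L^{-a'} .
\]
\end{lemma}

\begin{proof}
Fix $s$, and let $\mathcal T$ be the set of regular $B$ for which the implication fails. Take $B\in\mathcal T$, and let $y$ be a unit eigenvector of $P$ for its smallest eigenvalue. Then $V^2\succeq\frac12yy^T$, so Lemma~\ref{lem:hey} gives
\[
\max_{\|X\|\le1}|\chi(B+VXV,y)|\ge cL^{-Ca}.
\]
If $B'=B+VXV\in\mathcal T$, then \eqref{eq:comp} gives $(I+P'/\theta_0)^{-1}\succeq\frac14yy^T$. Hence $(y^Tv_j')^2\le4L^{-a'}$ for some $j$. Since $\chi(B',y)$ is a bounded Vandermonde determinant times $\prod_jy^Tv_j'$, we get $|\chi(B',y)|\le CL^{-a'/2}$.

By the Brudnyi--Ganzburg inequality \cite{BG}, a nonzero polynomial of degree at most $r$ on a convex body in $\R^N$ is at most $\alpha$ times its maximum modulus on at most a fraction $4N\alpha^{1/r}$ of the body. Thus
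\[
\Pr_X\{B'\in\mathcal T\}\le CL^{(Ca-a'/2)/k^2}.
\]
Choose $a'$ large, apply Lemma~\ref{lem:thin}, and sum over the $O(L)$ values of $s$.
\end{proof}

W.h.p.\ $P_0\preceq CL^2I$. We may therefore define $s_0$ as the last time $s\le q$ at which $\lambda_{\min}(P_s)\le\theta_0$.

\begin{lemma}\label{lem:luck}
W.h.p., $w_{s_0}(\theta_0)\ge L^{-C}$.
\end{lemma}

\begin{proof}
Put $\varrho=(\theta/\theta_0)^{1/(k+1)}$, a fixed positive power of $1/\gap$. Let $\mu_1(s)\le\dots\le\mu_k(s)$ be the eigenvalues of $P_s$, and set
\[
\Phi(s)=\sum_{i=1}^k\log\min\{\theta,\max\{\theta_0,\mu_i(s)\}\}.
\]
This function is nondecreasing, and its total increase is at most $k(k+1)\log\varrho$. We claim that for $s<s'\le s_0$ and $\alpha\ge L^{-C}$,
\begin{equation}\label{eq:drop}
w_s(\theta_0)\ge\alpha\ \text{ and }\ w_{s'}(\theta)<\alpha/4\quad\Longrightarrow\quad\Phi(s')-\Phi(s)\ge\tfrac12\log\varrho .
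\end{equation}

One of the $k+1$ intervals $(\theta_0\varrho^i,\theta_0\varrho^{i+1})$, $0\le i\le k$, contains no eigenvalue of $P_s$. Call it $(\vartheta,\vartheta\varrho)$. Let $r\ge1$ be the number of eigenvalues at most $\vartheta$. Let $\Pi$ and $\Pi'$ project onto the first $r$ eigenvectors of $P_s$ and $P_{s'}$. From $w_s(\theta_0)\ge\alpha$ we get $v_j^T\Pi v_j\ge\alpha-1/\varrho$ for all $j$.

Suppose that $\mu_r(s')\le\vartheta\sqrt\varrho$. Every unit vector $y$ in the range of $\Pi'$ then satisfies
\[
\vartheta\varrho\,|(I-\Pi)y|^2\le y^TP_sy\le y^TP_{s'}y\le\vartheta\sqrt\varrho .
\]
The projectors have equal rank, so $\|\Pi-\Pi'\|\le\varrho^{-1/4}$. Therefore
\[
w_{s'}(\theta)\ge\tfrac12\min_jv_j^T\Pi'v_j\ge\tfrac12(\alpha-\varrho^{-1}-\varrho^{-1/4})\ge\alpha/4,
\]
a contradiction. Hence $\mu_r(s')>\vartheta\sqrt\varrho$ while $\mu_r(s)\le\vartheta$, which proves \eqref{eq:drop}.

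Set $a_1=1$ and $a_{i+1}=a_i'+1$, with $a_i'$ given by Lemma~\ref{lem:generic}. W.h.p.\ that lemma holds for all $a_i$ with $i\le2k(k+1)+2$. We start at time $0$, where $w_0(\theta)\ge L^{-a_1}$.

Suppose that we have reached a time $s\le s_0$ with $w_s(\theta)\ge L^{-a_i}$. Then $w_s(\theta_0)\ge\alpha:=L^{-a_i'}$. Move to the first $s'\in(s,s_0]$ with $w_{s'}(\theta)<\alpha/4$, if there is one. By \eqref{eq:wstep} we have $w_{s'}(\theta)\ge L^{-a_{i+1}}$, so we can continue from $s'$.

By \eqref{eq:drop} there are at most $2k(k+1)$ moves. When no move is possible, $w_{s_0}(\theta)\ge\alpha/4\ge L^{-a_{i+1}}$. A last application of Lemma~\ref{lem:generic} finishes the proof.
\end{proof}

\subsection{Proof of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iv)]
Assume \eqref{eq:success}, together with $\|G\|_F\le L$ and the conclusions of Lemmas~\ref{lem:ident} and \ref{lem:luck}. We show that this contradicts the bound on $q$. It then follows that \eqref{eq:success} has probability $o(1)$. Write $S_s=(I+P_s)^{-1}$, and note that $\det(I+P_0)\le L^C$.

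If $s_0=q$, the two lemmas give $L^{-C}\le w_q(\theta)\le|Vv_1||Vv_2|\le L^C\eps$, contrary to \eqref{eq:regime}. Hence $s_1:=s_0+1\le q$, and
\begin{equation}\label{eq:all}
P_s\succeq\theta_0I\qquad(s_1\le s\le q).
\end{equation}
So a successful method has amplified the whole cluster. In addition, $\xi f=\Xi_q\phi$ with $\|\phi\|=\|f\|$, which gives
\begin{equation}\label{eq:out}
|S_q^{1/2}\xi f|\le\|f\|\le2\eps/\sqrt n .
\end{equation}

\emph{First bound.} Let $b'=\min\{b,k\}$, and apply Lemma~\ref{lem:det} at time $s_1$ with $\zeta=e^\rho$. The eigenvalues of $\beta(Z)$ lie between $c\,\gap$ and $C\,\gap$. By \eqref{eq:all}, all eigenvalues of $Q_{s_1}$ are at least $c\,\gap^2\theta_0$. By the rank statement, all but at most $b'$ of them are at least $\theta_0\ge1$. Since $\gap^2\theta_0\le1$,
\[
\det(I+Q_{s_1})=\det Q_{s_1}\det(I+Q_{s_1}^{-1})\le C\,\gap^{2k}\det P_{s_1}\,(\gap^2\theta_0)^{-b'} .
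\]
The left inequality of \eqref{eq:det} now gives
\begin{equation}\label{eq:s1}
e^{2s_1\rho}\ge L^{-C}\gap^{-2(k-b')}\theta_0^{b'} .
\end{equation}

Let $l=q-s_1$. By \eqref{eq:mono}, $S_q\succeq Z^{-l}S_{s_1}Z^{-l}$. Lemma~\ref{lem:luck} and \eqref{eq:wstep} give $v_1^TS_{s_1}v_1\ge w_{s_1}(\theta_0)/\theta_0\ge L^{-C}/\theta_0$, while $\|S_{s_1}\|\le1/\theta_0$. Using \eqref{eq:success} and \eqref{eq:out},
\[
\frac{2\eps}{\sqrt n}\ge|S_{s_1}^{1/2}Z^{-l}\xi f|\ge e^{-l\rho}\,\theta_0^{-1/2}\,(L^{-C}-2\eps).
\]
Combine this and $l\ge0$ with \eqref{eq:s1}. We obtain
\[
e^{2q\rho}\ge L^{-C}\gap^{-2(k-b')}\theta_0^{b'-1}\max\{\theta_0,\ n/\eps^2\},
\]
and hence
\begin{equation}\label{eq:first}
q\rho/L\ge\ell_{b'}-k\delta-o(1).
\end{equation}
Since $\delta$ can be fixed arbitrarily small, this proves (iv).

\emph{Second bound.} Write $\sigma_j=v_j^TS_qv_j$. By \eqref{eq:all} we have $\sigma_j\le1/\theta_0$ and $S_q\preceq2V^2/\theta_0$. Lemma~\ref{lem:ident} therefore gives
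\[
\sigma_1\sigma_2\le L^C\eps^2\theta_0^{-2}.
\]
From \eqref{eq:success} and \eqref{eq:out} we get $\sqrt{\sigma_1}\le2\eps/\sqrt n+2\eps/\sqrt{\theta_0}$. As $\theta_0\le\min\{\gap^{-2},\sqrt n/\gap\}$, it follows that
\[
\sigma_1\,\gap^2\le16\,\eps^2\theta_0^{-2}.
\]
Apply Lemma~\ref{lem:det} at time $q$ with $\zeta=\zeta_1$. Then $\beta(\zeta_1)=0$ and $|\beta(\zeta_j)|\le C\gap$, so
\[
L^{-C}e^{-2q\rho}\le\sigma_1\prod_{j=2}^k(\sigma_j+C\gap^2)\le L^C\eps^2\theta_0^{-k}.
\]
Thus
\begin{equation}\label{eq:second}
q\rho/L\ge\eta+k\kappa-k\delta-o(1).
\end{equation}

For a general algorithm, Lemma~\ref{lem:sim} gives $b'=k$. By \eqref{eq:ell}, the larger of $\ell_k$ and $\eta+k\kappa$ is $\ell$. So \eqref{eq:first} and \eqref{eq:second} contradict $q\le\ell'L/\rho$ once $k\delta<\ell-\ell'$. This proves (i).
\end{proof}

\begin{remark}[Where $n^{-1/2}$ comes from]
The two terms of \eqref{eq:thr} reflect two ways of paying for a neighbor of $\lambda_1$. One can place a zero of a polynomial on it, which loses a factor $\gap^2$ in squared amplitude. Or one can amplify a new starting vector until an eigenvalue difference of size $\gap$ stands out from noise of size $\sqrt n$, which takes squared amplitude $\sqrt n/\gap$. The two prices agree at $\gap=n^{-1/2}$, and the proof shows that no adaptive strategy pays less than the smaller one.
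\end{remark}

\end{document}
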